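# THE SHARP PRICE OF BANDIT FEEDBACK FOR TWO KNOWN DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $F$ and $G$ be distributions with finite means, that of $F$ being the larger. One of $K\ge2$ experiments has outcomes distributed according to $F$, and the others according to $G$. The good experiment is placed uniformly at random, and given its position all outcomes are independent. An experimenter knows $F$ and $G$ but not the position, and selects one experiment at each of $n$ steps. In units of the difference of the means, his loss is the expected number of steps at which he selects a bad experiment.

In the *bandit game* he sees only the outcome of the selected experiment. In the *umpire game* he is shown the outcomes of all $K$ experiments after each selection. Let $L_n$ and $\Lambda_n$ be the least possible losses in these games, and let $L_\infty$ and $\Lambda_\infty$ be their limits as $n\to\infty$. Then

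$$L_n\ge\Lambda_n. \tag{1.1}$$

Vogel [12] used the umpire and (1.1) to obtain the asymptotic lower bound $0.1876\,n^{1/2}$ for the Bernoulli two armed bandit. We determine by how large a factor (1.1) can fall short.

The answer is known for two coins whose success probabilities add up to one. A toss of either coin is then equally informative, so one step with the umpire is worth two without him. The ratio $L_n/\Lambda_n$ has supremum 2, and Vogel's constant rises to $0.265$; see [1] and [8].

For general $F$ and $G$, Feldman [5] ($K=2$) and Rodman [9] proved that the best bandit strategy selects the experiment most likely to be good. Keener [7] treated an infinite horizon version by ladder variables. Bounds on the loss that are uniform in $n$ are given in [3]. Comparisons of the two kinds of feedback, such as [4], usually concern worst-case orders of growth. We know of no earlier sharp comparison valid for every pair $F,G$.

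We shall show that for two arms the exact factor is $\pi^2/4$. As in Vogel's lower bound, nature is confined to fixed distributions with random labels. We make no claim about the minimax constant for unknown distributions.

**2. Statement of the theorems.**

THEOREM 1. *Let $K=2$. For all $F$, $G$ and $n$,*

$$\Lambda_n\le L_n\le\frac{\pi^2}{4}\,\Lambda_n. \tag{2.1}$$

Inequality (1.1) remains true if the umpire makes the two outcomes of a step dependent, since the bandit player never sees both. One might hope to strengthen Vogel's method by choosing this dependence well. The next theorem covers this possibility too.

THEOREM 2. *Let $K=2$ and $\eta>0$. There are $F$ and $G$ with bounded support such that $L_n>(\pi^2/4-\eta)\Lambda_n$ for all large $n$. For the same pair this holds whatever joint law with the prescribed marginals the umpire uses within a step, the steps being independent and identically distributed given the position.*

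For the Bernoulli experiments of [12] the constant is smaller, but it still exceeds 2.

THEOREM 3. *Let $K=2$. The supremum of $L_n/\Lambda_n$ over all $n$ and all Bernoulli pairs with success probabilities $0<\tau<\sigma<1$ is*

$$C_0=\sup_{y>1}\frac{2(y-1)^2}{(y+1)(y-1-\log y)}. \tag{2.2}$$

Numerically $C_0\approx2.23$, attained near $y=4.5$, while $\pi^2/4\approx2.47$.

THEOREM 4. *Let $R_K$ be the supremum of $L_n/\Lambda_n$ over all $F$, $G$ and $n$, with one good experiment and $K-1$ identical bad ones. As $K\to\infty$,*

$$R_K=K+2\log2-1+o(1). \tag{2.3}$$

With three different distributions the ratio is unbounded.

THEOREM 5. *Let three experiments, in uniformly random order, be two coins with success probabilities $\frac12\pm\eta$ and the constant $\frac12+\eta-\eta^3$. Measure loss by the expected shortfall of the sum of outcomes from $n(\frac12+\eta)$. As $\eta\downarrow0$, the least loss in the umpire game is $O(\eta\log(1/\eta))$ uniformly in $n$. In the bandit game its limit as $n\to\infty$ is at least $(1+o(1))/(4\eta)$.*

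The idea behind Theorem 1 is to find a single information number $J$ that controls both games. A potential function gives $L_\infty\le1/J$, and a Fourier representation gives $\Lambda_\infty\ge4/(\pi^2J)$. The case of equality in the second step leads to the example of Theorem 2. The lemma of Section 3 is used in all five proofs. The optimality theorems of [5] and [9] are not needed.

**3. Proof of Theorem 1.** Let $f,g$ be densities of $F,G$ with respect to a common measure, and let $X=\log(f/g)$. Put

$$\Phi(a,b)=\min(a,b)\,\bigl(2+|\log(a/b)|\bigr),$$

with $\Phi=0$ when $ab=0$. For $y\ge1$ we have $2(y-1)/(y+1)\le\log y\le2(y^{1/2}-1)$. Hence

$$2\min(a,b)\le\frac{4ab}{a+b}\le\Phi(a,b)\le2(ab)^{1/2}. \tag{3.1}$$

Define

$$J=2-\int\Phi(f,g),\qquad I=\int g\log(g/f).$$

Since $F\ne G$, (3.1) gives $0<J\le2$.

LEMMA. *For every $K$ we have $L_n\le(K-1)/J$, and $L_\infty\ge(K-1)/I$ if $I<\infty$. For $K=2$,*

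$$JL_n\le1-(1-J/2)^n. \tag{3.2}$$

PROOF: We charge the loss to the decrease of a function of the posterior distribution, as is done with entropy in [10]. Let $\varphi(y)=\Phi(e^y,1)$. For $a,b>0$,

$$\Phi(a,b)-\int\Phi(af,bg)=b\,h\bigl(\log(a/b)\bigr),\qquad h(y)=\varphi(y)-E_G\,\varphi(y+X).$$

We have $h(0)=J$. Also $\varphi'=1$ on $[0,\infty)$, and $\varphi'(y)=e^y(1-y)\le1$ for $y<0$. Therefore $h(y)\ge J$ for $y\ge0$.

The function $\zeta(t)=\Phi(t,1)-\log t$ is constant for $t\ge1$ and has derivative $1-\log t-1/t$ for $t\le1$. It is thus convex and nonincreasing. Since $E_Ge^X\le1$, Jensen's inequality gives, for every $y$,

$$h(y)=I+\zeta(e^y)-E_G\,\zeta(e^{y+X})\le I.$$

Let $a_j$ be the posterior probability that experiment $j$ is good, and put $\Psi=\sum_{j<l}\Phi(a_j,a_l)$. Initially $\Psi=K-1$. If experiment $i$ is selected, the conditional loss is $1-a_i$, and the new posterior probabilities are proportional to $a_if$ and $a_jg$ $(j\ne i)$. As $\Phi$ is homogeneous of degree one, the expected decrease of $\Psi$ is

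$$\sum_{j\ne i}\Bigl(\Phi(a_i,a_j)-\int\Phi(a_if,a_jg)\Bigr).$$

This is at most $I(1-a_i)$. It is at least $J(1-a_i)$ if $a_i$ is maximal.

Let $\ell_k$ be the loss in $k$ steps of the strategy that always selects a maximal $a_i$. Then $J\ell_k\le K-1-E\Psi_k$, which proves the first assertion. For $K=2$, (3.1) gives $E\Psi_k\ge2(\ell_{k+1}-\ell_k)$. Hence $1-J\ell_{k+1}\ge(1-J/2)(1-J\ell_k)$, and (3.2) follows.

Finally, take any strategy, with loss $\ell$ in $n$ steps. Since $\max_ja_j$ is a submartingale, $E(1-\max_j a_j)\le\ell/n$ after $n$ steps. By (3.1), $\Psi\le K^2(1-\max_j a_j)^{1/2}$. Thus

$$I\ell\ge K-1-K^2(\ell/n)^{1/2}.$$

Let $\ell\downarrow L_n$ and then $n\to\infty$. As $L_n$ is bounded, the lemma is proved.

We turn to the umpire game. There the selections do not affect the observations, so

$$\Lambda_n=\sum_{k=0}^{n-1}r_k,$$

where $r_k$ is the least probability of naming the wrong experiment after $k$ steps.

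Let $u$ be uniform on $(-\pi/2,\pi/2)$, and let $\Theta=\frac12\tan u$. The Fourier transforms of $(1+t^2)^{-1}$ and $(1+t^2)^{-2}$ give

$$E\,e^{i\Theta x}=e^{-|x|/2},\qquad E\bigl[4\cos^2u\;e^{i\Theta x}\bigr]=(2+|x|)e^{-|x|/2}. \tag{3.3}$$

The Hellinger transform (see [11]) of a pair of densities $p,p'$ is

$$H_{p,p'}(\theta)=\int(pp')^{1/2}e^{i\theta\log(p/p')}.$$

It multiplies over independent observations. Since $\min(p,p')=(pp')^{1/2}e^{-|\log(p/p')|/2}$, the least error in deciding between equally likely $p$ and $p'$ from $k$ observations is

$$\tfrac12E\,H_{p,p'}(\Theta)^k. \tag{3.4}$$

Let $K=2$ and write $H=H_{f,g}$. The pair $F\times G$, $G\times F$ has transform $|H|^2$. With $M=1-|H(\Theta)|^2$ we get

$$\Lambda_n=\tfrac12E\,\frac{1-(1-M)^n}{M}.$$

By (3.1) and Schwarz's inequality,

$$|H|^2\le\Bigl(\int(fg)^{1/2}\Bigr)^2\le\tfrac14\int(f+g)\int\Phi(f,g)=1-J/2.$$

Therefore $\Lambda_\infty=\frac12E(1/M)$ and $\Lambda_n\ge(1-(1-J/2)^n)\Lambda_\infty$. Together with (3.2) this yields

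$$\frac{L_n}{\Lambda_n}\le\frac1{J\Lambda_\infty}\qquad\text{for every }n. \tag{3.5}$$

The second formula of (3.3) and the inequality $M\le2(1-\operatorname{Re}H(\Theta))$ give

$$J=E\bigl[4\cos^2u\,(1-\operatorname{Re}H(\Theta))\bigr]\ge2E[M\cos^2u].$$

By Schwarz's inequality once more,

$$J\Lambda_\infty\ge E[M\cos^2u]\,E[1/M]\ge(E\cos u)^2=4/\pi^2.$$

This proves (2.1).

**4. Proof of Theorem 2.** Near equality in the last step requires $M$ to be nearly proportional to $1/\cos u=2(\frac14+\Theta^2)^{1/2}$. For $x>0$ let

$$\mu(x)=\frac1{2\pi}\int_0^\infty s^{-2}\exp\Bigl(-\frac s4-\frac{x^2}{4s}\Bigr)ds.$$

Integrating first in $x$, we find

$$\int_0^\infty\Bigl(\cosh\frac x2-\cos\theta x\Bigr)\mu(x)\,dx=\frac1{2\sqrt\pi}\int_0^\infty\frac{1-e^{-s(1/4+\theta^2)}}{s^{3/2}}\,ds=\Bigl(\frac14+\theta^2\Bigr)^{1/2}. \tag{4.1}$$

For $m\ge2$ let $\psi_m(\theta)$ be the left side of (4.1) with the integral restricted to $[1/m,m]$. Then $\psi_m(\theta)\ge\psi_2(0)>0$, and $\psi_m(\Theta)$ increases to $1/(2\cos u)$ as $m\to\infty$.

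For small $\varepsilon>0$ let $F$ and $G$ have the densities

$$\varepsilon e^{x/2}\mu(x)\qquad\text{and}\qquad\varepsilon e^{-x/2}\mu(x)$$

on $[1/m,m]$, with their remaining masses $f_0<g_0$ at $0$. Then $F$ has the larger mean. We have $g_0\log(g_0/f_0)=g_0-f_0+O(\varepsilon^2)$, so by (3.3)

$$\lim_{\varepsilon\to0}\frac I\varepsilon=\int_{1/m}^m\bigl(e^{x/2}-(1+x)e^{-x/2}\bigr)\mu(x)\,dx=E\bigl[4\cos^2u\;\psi_m(\Theta)\bigr]\le\frac4\pi. \tag{4.2}$$

To bound the loss in the umpire game we use Blackwell's theorem on dichotomies [2]. It concerns two pairs of laws on Euclidean spaces, with densities $p,p'$ and $p_0,p_0'$. If

$$\int(p-tp')^+\ge\int(p_0-tp_0')^+\qquad\text{for all }t>0, \tag{4.3}$$

then a single Markov kernel carries $p$ to $p_0$ and $p'$ to $p_0'$.

Let $p,p'$ describe one step of the umpire under the two positions. Their marginals are $(F,G)$ and $(G,F)$, and they are otherwise arbitrary. Let $p_0,p_0'$ have the densities $\varepsilon e^{x/2}\mu(|x|)$ and $\varepsilon e^{-x/2}\mu(|x|)$ on $1/m\le|x|\le m$. Their remaining masses, which are equal, are placed at $0$. For $t\ge1$, passing to the first marginal gives

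$$\int(p-tp')^+\ge\int(f-tg)^+=\int(p_0-tp_0')^+.$$

The second marginal gives the same inequality with primed and unprimed letters exchanged. That is equivalent to (4.3) for $t\le1$, because $\int(p-tp')^+=1-t+t\int(p'-p/t)^+$.

The experimenter can therefore simulate one observation of $p_0$ or $p_0'$ at each step. This pair has Hellinger transform $1-2\varepsilon\psi_m$, which is positive for small $\varepsilon$. Summing (3.4) over $k$, we obtain

$$\varepsilon\Lambda_\infty\le\tfrac14E[1/\psi_m(\Theta)].$$

As $m\to\infty$ the right side tends to $\frac12E\cos u=1/\pi$. By the lemma, $L_\infty/\Lambda_\infty\ge1/(I\Lambda_\infty)$. In view of (4.2), this exceeds $\pi^2/4-\eta$ if we take first $m$ large and then $\varepsilon$ small.

**5. Proof of Theorem 3.** Put $a=\sigma(1-\tau)$, $b=\tau(1-\sigma)$ and $\Delta=a-b=\sigma-\tau$. As shown in [12], the best strategy in the umpire game selects the coin with more successes, breaking ties at random. The lead of the good coin is a random walk whose expected number of visits to $-j$ is $(b/a)^j/\Delta$ for $j\ge0$. Hence

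$$\Lambda_\infty=\frac1\Delta\Bigl(\frac12+\frac b\Delta\Bigr)=\frac{a+b}{2\Delta^2}. \tag{5.1}$$

Let $s=\sigma+\tau$ and

$$T=\int\frac{(f-g)^2}{f+g}=\frac{2\Delta^2}{s(2-s)}.$$

Since $a+b=s-2\sigma\tau\ge s(2-s)/2$, we have $\Lambda_\infty\ge1/(2T)$. With $y=e^{|X|}$,

$$T=\int\min(f,g)\,\frac{(y-1)^2}{y+1},\qquad J=\int\min(f,g)\,(y-1-\log y).$$

Thus $2T\le C_0J$, and (3.5) gives $L_n/\Lambda_n\le C_0$.

Conversely, fix $y>1$, put $\sigma=y\tau$, and let $\tau\to0$. Then $I\sim\tau(y-1-\log y)$, and by (5.1) $\Lambda_\infty\sim(y+1)/(2\tau(y-1)^2)$. The bound $L_\infty\ge1/I$ shows that $C_0$ cannot be lowered.

**6. Proof of Theorem 4.** Let $\gamma=2\log2-1$. For $y>1$ the function

$$\xi(b,y)=\frac b{1+b}-\Bigl(1-\frac1y\Bigr)b$$

is concave in $b\ge0$, with its maximum at $b^*(y)=(1-1/y)^{-1/2}-1$. The substitution $s=(1-1/y)^{1/2}$ gives $\xi(b^*(y),y)=(1-s)^2$ and

$$\int_1^\infty\xi(b^*(y),y)\,dy=\int_0^1\frac{2s\,ds}{(1+s)^2}=\gamma. \tag{6.1}$$

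Let $W$ be the product of $f/g$ over $k$ independent outcomes from $G$, and let $W_1,\dots,W_K$ be independent copies of $W$. An outcome with $g=0$ identifies the good experiment and causes no error. Therefore

$$r_k=E_GW-K^{-1}E_G\max_iW_i. \tag{6.2}$$

*The lower bound.* Fix $Y>1$. Let $b(y)=\min(Y,b^*(y))$ for $1<y<Y$, and $b(y)=0$ for $y\ge Y$. Let $\nu$ be the finite measure on $(1,Y]$ with $\nu((y,\infty))=b(y)$. Take

$$G=\frac\varepsilon K\,\nu(dy)+g_0\delta_0,\qquad F=\frac\varepsilon K\,y\,\nu(dy)+\varepsilon\delta_{Y+1}+f_0\delta_0,$$

where $f_0,g_0$ make the total masses one. As $\varepsilon\to0$,

$$\frac{1-f_0/g_0}\varepsilon\to\lambda=1+\frac1K\int b\,dy,\qquad\frac I\varepsilon\to1+\frac1K\int\Bigl(1-\frac1y\Bigr)b\,dy.$$

We have $E_GW=(1-\varepsilon)^k$. Also $\max_iW_i$ is at least $(f_0/g_0)^k$ times the maximum of $1$ and the $kK$ outcomes. Hence

$$E_G\max_iW_i\ge(f_0/g_0)^k\Bigl(1+\int_1^Y\bigl[1-(1-\varepsilon b/K)^{kK}\bigr]dy\Bigr).$$

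Summing the geometric series in (6.2), we get

$$\limsup_{\varepsilon\to0}\varepsilon\Lambda_\infty\le1-\frac1{K\lambda}\Bigl(1+\int\frac b{\lambda+b}\,dy\Bigr).$$

The bound $L_\infty\ge(K-1)/I$ now gives

$$R_K\ge K+\int\xi(b(y),y)\,dy-O(1/K).$$

Let $K\to\infty$ and then $Y\to\infty$. By (6.1), $\liminf(R_K-K)\ge\gamma$.

*The upper bound.* It suffices to consider triples $F,G,n$, indexed by a sequence $K\to\infty$, for which $L_n>K\Lambda_n$. By the lemma,

$$J\Lambda_n<1-1/K. \tag{6.3}$$

Since $r_0=1-1/K$, this implies $J<1$. We shall prove

$$J\Lambda_n\ge1-\frac{1+\gamma+o(1)}K. \tag{6.4}$$

Then $L_n/\Lambda_n\le(K-1)/(J\Lambda_n)\le K+\gamma+o(1)$, as required. Throughout, $K$ is large.

*Step 1: a change of measure.* Let $c=\int\min(f,g)$, which is positive because $J<2$. Let $Q$ have density $q=\min(f,g)/c$. Put

$$A=E_Q\log(q/f),\quad B=E_Q\log(q/g),\quad D=A+B,\quad d=1-e^{-D},\quad z=E_Q|X|.$$

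Then $A,B\ge0$, and

$$D=-2\log c-z>0,\qquad J=2-2c-cz.$$

So $1>J\ge2(1-c+c\log c)$. This forces $c>1/6$, and hence $D$ is bounded. Using $ce^z\ge1+z+\log c$, we also get

$$J-d\ge1-c+c\log c\ge\tfrac12(1-c)^2\ge\tfrac14(1-c)J. \tag{6.5}$$

Let $U$ be the distribution transform of $W$ under $G$, with ties broken by an auxiliary uniform variable, so that $U$ is uniform on $(0,1)$. Put $v=-(K-1)\log U$. Under $G$, $v$ is exponential with mean $K-1$. Since $E_G\max_iW_i=KE_G[WU^{K-1}]$, (6.2) reads $r_k=E_G[W(1-e^{-v})]$.

Under $Q$, the sum $S_k$ of $\log(f/q)+A$ over $k$ outcomes is a random walk with mean zero, and $e^{S_k}$ is integrable. Changing measure gives

$$r_k\ge e^{-kA}E_Q\bigl[e^{S_k}(1-e^{-v})\bigr]. \tag{6.6}$$

The ratio $\rho=q/g$ lies in $[0,1/c]$. For $p\ge2$, a comparison of second derivatives shows that on this interval

$$\rho^p-1-p(\rho-1)\le p^2c^{1-p}(\rho\log\rho-\rho+1).$$

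Hence

$$E_G\,\rho^p\le\exp(p^2c^{1-p}B). \tag{6.7}$$

*Step 2: $Q$ is close to $G$.* We have $E_G\log^2(1-e^{-v})=O(1/K)$. Schwarz's inequality and (6.7) with $p=2$ give

$$E_Q|\log(1-e^{-v})|\le e^{12kB}\,O(K^{-1/2}).$$

Applying Jensen's inequality to (6.6), we obtain

$$r_k\ge\bigl(1-O(K^{-1/4})\bigr)e^{-kD}(1+kB)\qquad\text{for }k\le\frac{\log K}{48D}. \tag{6.8}$$

In particular $\Lambda_n\ge c_1\min(n,1/D)$. Here and below $c_1,c_2$ are positive absolute constants. Since $K\Lambda_n<L_n\le n$, it follows that $nD\ge c_1K$. Thus all the $k$ in (6.8) are less than $n$.

Over the range in (6.8), $\sum ke^{-kD}$ is at least a positive constant times $D^{-2}$. Also $d/D$ is bounded away from zero. Summation gives

$$d\Lambda_n\ge1-O(K^{-1/48})+c_2B/D.$$

But $d\Lambda_n\le1-(1-c)/4$ by (6.3) and (6.5). Therefore

$$1-c=O(K^{-1/48}),\qquad B/D=O(K^{-1/48}),\qquad A\sim D\to0. \tag{6.9}$$

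Let $\kappa=2(\log K)/A$, which is less than $n$, and let $p=(\log K)^2$. By (6.9), $\kappa pc^{1-p}B\to0$. Also $K^{1/p}\to1$. Hölder's inequality and (6.7) now give

$$KQ(v\le t)\le(1+o(1))\,t^{1-1/p}, \tag{6.10}$$

uniformly in $t>0$ and $k\le\kappa$.

*Step 3: the term of order $1/K$.* Put

$$\Gamma_k=K\bigl(1-E_Q[e^{S_k}(1-e^{-v})]\bigr),\qquad\omega_k=(1-e^{-A})e^{-kA},\qquad\Gamma=\sum_{k\le\kappa}\omega_k\Gamma_k.$$

Since $1-e^{-A}\le d\le J$, (6.6) gives

$$J\Lambda_n\ge1-K^{-2}-\Gamma/K.$$

By (6.3), $\Gamma>0$. To prove (6.4) we must show that $\limsup\Gamma\le1+\gamma$.

Because $E_QS_k=0$, we may write $\Gamma_k=KE_Q[e^{S_k-v}-(e^{S_k}-1-S_k)]$. Separating the two signs of $S_k$ gives

$$\Gamma_k\le KE_Qe^{-v}-KE_Q[e^{S_k}-1-S_k;\,S_k<0]+\int_1^\infty w_k(y)\,dy, \tag{6.11}$$

where

$$w_k(y)=KE_Q\bigl[e^{-v}-1+1/y;\;S_k>\log y\bigr].$$

If an event $\mathcal E$ has $KQ(\mathcal E)=b$, then by (6.10)

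$$KE_Q[e^{-v};\mathcal E]=\int_0^\infty e^{-t}KQ(v\le t,\mathcal E)\,dt\le\int_0^\infty e^{-t}\min(t,b)\,dt+o(1)=1-e^{-b}+o(1),$$

uniformly in $\mathcal E$ and $k\le\kappa$. So the first term of (6.11) is at most $1+o(1)$. With $b_k(y)=KQ(S_k>\log y)$ we also get

$$w_k(y)\le1-e^{-b_k(y)}-(1-1/y)\,b_k(y)+o(1). \tag{6.12}$$

For $y\ge2$, $e^{-v}-1+1/y$ is positive only if $v\le2/y$. Thus (6.10) gives

$$w_k(y)\le3y^{-3/2}\qquad(y\ge2). \tag{6.13}$$

*Step 4: $b_k$ is asymptotically linear in $k$.* In (6.11) use (6.12) for $y\le2$ and (6.13) for $y\ge2$. The result is

$$\Gamma_k\le O(1)-KE_Q\,\chi(S_k),$$

where $\chi(s)=e^s-1-s$ for $s\le\log2$ and $\chi(s)=\chi(\log 2)$ for larger $s$.

Let $N$ be independent of the walk, with the geometric distribution $(\omega_k)$. Since $\Gamma>0$ and $Q(N>\kappa)\le K^{-2}$, we have $Q(|S_N|>\delta)=O(1/K)$ for each fixed $\delta>0$. Stop the walk when it first leaves $[-2\delta,2\delta]$. By the lack of memory of $N$,

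$$Q\Bigl(\max_{j\le N}|S_j|>2\delta\Bigr)\,Q(|S_N|\le\delta)\le Q(|S_N|>\delta).$$

Consequently, for all fixed $t,\delta>0$,

$$Q\Bigl(\max_{j\le t/A}|S_j|>\delta\Bigr)=O(1/K). \tag{6.14}$$

Let $\beta(s)=Q(S_1>s)$ for $s>0$. A step larger than $s$ forces the walk out of $[-s/2,s/2]$, so (6.14) shows that $K\beta(s)/A$ is bounded for each $s$. Pass to a subsequence along which $\Gamma$ tends to its upper limit. By Helly's theorem we may suppose further that $K\beta(\log y)/A\to b(y)$ at the continuity points of a finite nonincreasing function $b$ on $(1,\infty)$.

Fix $t>0$ and $0<\delta<s/2$, and let $k=\lfloor t/A\rfloor$. We claim that

$$(1-O(1/K))\,k\beta(s+\delta)\le Q(S_k>s)\le k\beta(s-2\delta)+O(K^{-2}). \tag{6.15}$$

For the left inequality, consider the $k$ disjoint events that a given step exceeds $s+\delta$ while the walk formed by the other steps stays in $[-\delta/2,\delta/2]$. Each implies $S_k>s$, and its probability is estimated by (6.14).

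For the right inequality we use the argument of Hoffmann-Jørgensen [6]. If $S_k>s$ and no step exceeds $s-2\delta$, the walk must cross $\delta$ and afterwards rise by more than $\delta$. By (6.14) and the Markov property this has probability $O(K^{-2})$.

Letting $K\to\infty$ and then $\delta\to0$ in (6.15), we see that $b_{\lfloor t/A\rfloor}(y)\to t\,b(y)$ at the continuity points of $b$.

Finally, $\omega_k=\int_{kA}^{(k+1)A}e^{-t}dt$, and $w_k(y)\le6y^{-3/2}$ for all $y>1$ by (6.12) and (6.13). Fatou's lemma therefore applies to the weighted sum of (6.11), and

$$\limsup\Gamma\le1+\int_1^\infty\!\!\int_0^\infty e^{-t}\bigl[1-e^{-tb(y)}-(1-1/y)\,tb(y)\bigr]dt\,dy=1+\int_1^\infty\xi(b(y),y)\,dy.$$

By (6.1) this is at most $1+\gamma$. This proves (6.4), and with it (2.3).

**7. Proof of Theorem 5.** In the umpire game the first step costs at most $2\eta$ and identifies the constant experiment. Select the constant until $k=\lceil\eta^{-2}\log(1/\eta)\rceil$ steps have been made, and afterwards select the coin that is ahead. For the two coins $H(0)^2=1-4\eta^2$. By (3.4) the loss is at most

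$$2\eta+k\eta^3+\eta\sum_{j\ge k}(1-4\eta^2)^j=O\bigl(\eta\log(1/\eta)\bigr).$$

In the bandit game we may tell the experimenter which experiment is constant, since this can only help him. Fix $m$. A strategy with loss at most $1/\eta$ selects the constant at most $\eta^{-4}$ times on average. It therefore makes fewer than $m$ tosses with probability at most $\eta^{-4}/(n-m)$, which tends to zero as $n\to\infty$.

The first $m$ tosses, completed arbitrarily if necessary, form a bandit strategy for the two coins alone. So the limiting least loss is at least $\min(1/\eta,\,2\eta L_m)$, where $L_m$ refers to the two coins. Let $m\to\infty$. By the lemma $L_\infty\ge1/I$, and $I\sim8\eta^2$. This gives the bound $(1+o(1))/(4\eta)$.
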